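# Reinforcement Learning for Ergodic Control of Diffusions without Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence and near optimality of a quantized Q-learning algorithm for nondegenerate controlled diffusions on $\mathbb R^d$ in which most controls may be unstable. The ergodic guarantee of Bayraktar, Kara, Pradhan and Yüksel assumes a Lyapunov inequality for every action. We need it for one feedback, which may be an unknown member of a fixed countable family, together with a non-explosion bound for the other actions. The learned policy is then near optimal among stable controls, and among all admissible controls in the classical uniformly stable and near-monotone cases. If a stabilizing feedback of finite cost is known, no Lyapunov or growth condition is needed. In that case we identify the limit of the learned costs exactly, and show that no learner guaranteeing a finite cost can do better. The coefficients may be unbounded and the diffusion matrix may be controlled. We also answer a question of the same authors in the negative: their undiscounted algorithm can fail to be near optimal even under uniform stability.

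## 1. Introduction

This paper concerns learning an ergodic optimal control, from a single trajectory, for the diffusion

$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t,U_t)\,dW_t,\qquad X_0=x\in\mathbb R^d,\tag{1}$$

when the coefficients and the running cost are unknown.

Bayraktar, Kara, Pradhan and Yüksel [1] sample the state, quantize a large cube, merge its complement into one overflow bin, and run Q-learning with a small discount rate. Their ergodic guarantee assumes a Lyapunov inequality under which every control is stabilizing. This excludes even $dX=U\,dt+dW$ with $|U|\le1$, where their approach fails (Example 1). They also propose an undiscounted algorithm and leave open whether its policy is near optimal.

We replace the overflow bin by excursions. When the state leaves the cube, a fallback rule brings it back, and the learner is charged the time and cost of the return. This gives a semi-Markov problem on the cube, which can be learned without discounting.

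Several earlier results are close to ours. Quantized Q-learning was analyzed in [2] for discounted Markov decision processes, and in [3] for discounted diffusions on compact sets. The average cost approximations in [4, 5] assume minorization, drift or contraction conditions for all actions. For countable chains, average cost truncations are known to be sensitive to the treatment of the lost mass [6].

Fixing a stable control outside a large set is the spatial truncation method of Arapostathis, Biswas and Pang [7], who study a known model under structural Lyapunov hypotheses. Liu, Xie and Modiano [8] use this idea for learning in queueing networks. They assume a known stabilizing policy, and Lyapunov conditions both for it and for the optimal policies of the truncated models. Lu and Chen [9] give sample complexity bounds for countable models under a Lyapunov stability constraint.

Our update is a semi-Markov relative value iteration in the tradition of [10, 11, 12]. Switching through candidate controllers goes back to universal adaptive stabilization [13]. Lemma 1 uses coupling by change of measure [14].

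The contributions are as follows.

- We remove uniform stability from the learning theorem of [1], without requiring a stabilizing control to be known (Theorems 1 and 2).
- For a known stabilizing feedback, we determine exactly which cost is learned, under local assumptions only. This cost is the best available to a safe learner (Theorem 3).
- We show that the undiscounted algorithm of [1] can have both the wrong value and a suboptimal policy under the assumptions of that paper (Theorem 4).

The guarantees are asymptotic. We do not claim rates or sample complexity bounds.

### 1.1 Problem Setup, Policies, and Cost Criteria

Let $\mathbb U\subset\mathbb R^m$ be compact and let $W$ be a $d$-dimensional Wiener process. Throughout we assume:

- **(B1)** The functions $b$, $\sigma$ and the running cost $c\ge0$ are locally Lipschitz on $\mathbb R^d\times\mathbb U$.
- **(B2)** The $d\times d$ matrix $\sigma(x,\zeta)$ is invertible for every $(x,\zeta)$.

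A control is *admissible* if it is progressively measurable for a filtration in which $W$ is a Wiener process, and the solution of (1) does not explode. When $\sigma$ does not depend on $\zeta$, we also admit relaxed (probability-valued) controls, as in [1]. Put

$$\mathscr L_\zeta f=\tfrac12\operatorname{Tr}(\sigma\sigma^{\mathsf T}\nabla^2f)+b\cdot\nabla f .$$

The discounted and ergodic costs are

$$\mathcal J_\alpha(x,c,U)=\mathbb E_x^U\!\int_0^\infty\! e^{-\alpha t}c(X_t,U_t)\,dt,\qquad \mathscr E_x(c,U)=\limsup_{T\to\infty}\frac1T\,\mathbb E_x^U\!\int_0^T\! c(X_t,U_t)\,dt .$$

Their optimal values are $\mathcal J^*_\alpha(x,c)=\inf_U\mathcal J_\alpha(x,c,U)$ and $\mathscr E^*(c)=\inf_{x,U}\mathscr E_x(c,U)$. A control is *stable* from $x$ if

$$\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\,\mathbb E^U_x\int_0^T\big(1+c(X_t,U_t)\big)1_{\{|X_t|>k\}}\,dt=0 .$$

For comparison, [1] takes $\mathbb U$ convex and assumes:

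- **(A1)** $b$ and $\sigma$ are bounded and Lipschitz, and $\sigma$ does not depend on $\zeta$.
- **(A2)** Condition (B2) holds.
- **(A3)** $c$ is bounded and Lipschitz.
- **(A4)** For some inf-compact $\mathcal V\in C^2$, compact $\mathscr K$ and $C_0,C_1>0$, one has $\mathscr L_\zeta\mathcal V\le C_01_{\mathscr K}-C_1\mathcal V$ for all $\zeta$.

**Fallbacks.** A *feedback* is a locally Lipschitz map $v:\mathbb R^d\to\mathbb U$. A *fallback* applies a sequence of feedbacks on deterministic intervals $[t_{n-1},t_n)$, where $t_0=0$, $t_1\ge1$ and $t_n\to\infty$. A single feedback is a special case. Let $\mathbb P^0_x$ be the law of the state under the fallback, and define

$$\Lambda=\inf\{t\ge1:\ |X_s|\le1\text{ for all }s\in[t-1,t]\},\qquad \xi=\int_0^\Lambda\big(1+c(X_t,U_t)\big)\,dt .$$

- **(B3)** The state does not explode under the fallback. For every compact $F$, the laws of $\xi$ under $\mathbb P^0_x$, $x\in F$, are uniformly integrable.

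Theorems 2 and 3 supply fallbacks satisfying (B3). The *recovery cost* $H$ is the upper semicontinuous envelope of $x\mapsto\mathbb E^0_x\xi$. It is locally bounded. With $\tau_R$ the exit time from the open ball of radius $R$, we call an admissible control *recoverable* from $x$ if

$$\liminf_{T\to\infty}\,\liminf_{R\to\infty}\ \frac1T\,\mathbb E^U_xH(X_{T\wedge\tau_R})=0 .\tag{2}$$

Set

$$\rho_0=\inf\{\mathscr E_x(c,U):\ x\in\mathbb R^d,\ U\text{ recoverable from }x\}.$$

### 1.2 Main Results and the Learning Algorithm

The algorithm has the following parameters:

- a cube $K=[-N,N]^d$ with $N\ge2$, and the centered open ball $D$ of radius $2N\sqrt d$;
- a sampling period $h\le1$ and a finite $\delta$-net $\mathbb U_h\subset\mathbb U$;
- a partition of $K$ into Borel sets $B_1,\dots,B_M$ of positive volume and diameter at most $\Delta$, with $\phi(x)=i$ on $B_i$.

The action set is $\mathbb A=\mathbb U_h\cup\{\mathsf r\}$, where $\mathsf r$ means "start the fallback".

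Time is divided into *stages*. In a stage starting in $K$ with action $a\in\mathbb U_h$, the action is held until $h\wedge\tau(D)$, where $\tau(D)$ is the exit time from $D$. If $\tau(D)>h$ and $X_h\in K$, the stage ends at time $h$. Otherwise the fallback starts, with its clock at zero. Under $a=\mathsf r$ it starts at once. Once started, the fallback runs until the first later multiple of $h$ at which $|X|\le1$, and the stage then ends.

We write $\theta\ge h$ for the duration of a stage, and put

$$\Gamma^\alpha=\int_0^\theta e^{-\alpha t}c(X_t,U_t)\,dt,\qquad\Gamma=\Gamma^0 .$$

A map $\gamma:\{1,\dots,M\}\to\mathbb A$ defines a *table policy* $U^\gamma$, which takes action $\gamma(\phi(x))$ in a stage starting at $x$. If the initial state lies outside $K$, a preliminary stage with action $\mathsf r$ is performed.

**Algorithm 1 (Quantized Q-learning with excursions).**

1. Choose any table $Q_1$ on $\{1,\dots,M\}\times\mathbb A$. Write $V_n(i)=\min_aQ_n(i,a)$.
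2. At the start of stage $n$, observe the bin $i_n$ and draw $a_n$ uniformly from $\mathbb A$, independently of the past.
3. Observe the duration $\theta_n$, the cost $\Gamma_n$ and the next bin $i_{n+1}$. Let $\Sigma_n(i,a)$ be the total duration of the stages $k\le n$ with $(i_k,a_k)=(i,a)$.
4. Change only the entry $(i_n,a_n)$, by adding
$$\frac h{\Sigma_n(i_n,a_n)}\Big[\Gamma_n-\frac{\theta_n}hQ_n(1,\mathsf r)+V_n(i_{n+1})-Q_n(i_n,a_n)\Big].\tag{3}$$
In the discounted version, replace the bracket by $\Gamma^\alpha_n+e^{-\alpha\theta_n}V_n(i_{n+1})-Q_n(i_n,a_n)$.
5. Return $U^\gamma$ for a greedy $\gamma$, that is, with $\gamma(i)\in\arg\min_aQ_n(i,a)$.

The phrase *for sufficiently fine parameters* means: for all large $N$, then for all $h,\delta$ small enough given $N$, and then for all $\Delta$ small enough given $N,h,\mathbb U_h$.

**Theorem 1.** *Assume (B1)–(B3).*

*(i) In both versions, $Q_n$ converges almost surely to a deterministic table $Q^*$. Almost surely, for all large $n$, every policy greedy for $Q_n$ is greedy for $Q^*$.*

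*(ii) Consider the update (3) and let $\epsilon>0$. For sufficiently fine parameters, every $\gamma$ greedy for $Q^*$ satisfies*

$$\mathscr E_x(c,U^\gamma)\le\rho_0+\epsilon,\qquad\big|\mathscr E_x(c,U^\gamma)-Q^*(1,\mathsf r)/h\big|\le\epsilon\qquad\text{for all }x\in\mathbb R^d .$$

*(iii) Consider the discounted version with $c$ bounded, and fix $x$ and $\alpha,\epsilon>0$. For sufficiently fine parameters, every $\gamma$ greedy for $Q^*$ satisfies $\mathcal J_\alpha(x,c,U^\gamma)\le\mathcal J^*_\alpha(x,c)+\epsilon$.*

The next result uses a fallback that does not depend on the model. Fix any sequence of feedbacks $v_1,v_2,\dots$. Put $t_n=n!$ for $n\ge1$, and define $j(n)$ by requiring $n/2^{j(n)-1}$ to be an odd integer. The *switching fallback* applies $v_{j(n)}$ on $[t_{n-1},t_n)$.

- **(B4)** There are an index $j$, an inf-compact $\mathcal V\in C^2$ with $\mathcal V\ge1$, and $C_0,C_1,C_2>0$ such that
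$$\mathscr L_{v_j}\mathcal V\le C_0-C_1\mathcal V,\qquad\mathscr L_\zeta\mathcal V\le C_2\mathcal V\quad\text{for all }\zeta .$$

The learner knows none of $j,\mathcal V,C_0,C_1,C_2$. Recall that $c$ is *near-monotone* if $\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta)$ exceeds the stationary cost of some positive recurrent stationary Markov control.

**Theorem 2.** *Assume (B1), (B2), (B4), and let $c$ be bounded. The switching fallback satisfies (B3), and $\rho_0\le\mathscr E_x(c,U)$ for every stable $U$. Moreover $\rho_0=\mathscr E^*(c)$, so that Algorithm 1 is near optimal among all admissible controls, in each of these cases:*

*(a) (A4) holds. Then (B4) is automatic for every sequence $(v_j)$.*

*(b) (A1)–(A3) hold and $c$ is near-monotone.*

Case (a) and Theorem 1(iii) cover the setting of [1] for both criteria.

Under (A1), condition (B4) holds as soon as $x\cdot b(x,v_j(x))\le-\kappa|x|$ for some $j$, some $\kappa>0$ and all large $|x|$. To see this, take $\mathcal V=\exp(\epsilon\sqrt{1+|x|^2})$ with $\epsilon$ small. For instance, let $dX=GU\,dt+dW$ with $|U|\le1$ and an unknown invertible matrix $G$. The projections onto the unit ball of all rational linear maps form a suitable sequence $(v_j)$, although no constant action is stabilizing.

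To state the optimality result, fix $b,\sigma,x$ and a positive recurrent feedback $v_0$ with invariant law $\eta_0$. Let $\mathcal C$ be the set of locally Lipschitz costs $c\ge0$ with $\int c(y,v_0(y))\,\eta_0(dy)<\infty$.

A *learner* is a measurable randomized procedure that inspects $c(y,\cdot)$ at an adaptively chosen, almost surely bounded set of states $y$, and returns an admissible control $\hat U$. It may know $b$ and $\sigma$. Any procedure that observes a trajectory for a finite time is of this kind. The learner is *$\beta$-safe* if $\mathbb P(\mathscr E_x(c,\hat U)<\infty)\ge1-\beta$ for every $c\in\mathcal C$.

**Theorem 3.** *Assume (B1), (B2) and $c\in\mathcal C$, and use $v_0$ as the fallback.*

*(i) Condition (B3) holds, and $\rho_0\le\mathscr E_x(c,U^\gamma)<\infty$ for every table policy. Hence the learned costs converge exactly to $\rho_0$, and Algorithm 1 is $0$-safe at every iteration.*

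*(ii) Every $\beta$-safe learner satisfies $\mathbb P(\mathscr E_x(c,\hat U)\ge\rho_0)\ge1-\beta$.*

*(iii) Every stable control is recoverable if some $\mathcal W\in C^2$ with $\mathcal W\ge1$ satisfies*

$$\mathscr L_{v_0}\mathcal W\le-1-c(\cdot,v_0)\ \text{ outside a compact set},\qquad\mathscr L_\zeta(\mathcal W^2)\le C\,\mathcal W\,(1+c(\cdot,\zeta))\ \text{ for all }\zeta .\tag{4}$$

Finally, the excursions cannot be replaced by an overflow bin.

**Theorem 4.** *There are a model on $\mathbb R^2$ satisfying (A1)–(A4), with constant $\sigma$, and constants $\kappa,h_0>0$ with the following property. Let $h\le h_0$. Explore by independent uniform choices from any equally spaced product grid of actions containing the corners of $\mathbb U$. Quantize $[-N,N]^2$ with mesh $\Delta$ and add one overflow bin. For all large $N$, and then all small $\Delta$, the finite average cost model of [1] has value $\hat\rho\le\mathscr E^*(c)-\frac12$, and each of its greedy policies has true ergodic cost at least $\mathscr E^*(c)+\kappa$.*

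This finite model is the one solved by Algorithm 2 of [1]. Theorem 4 therefore settles the question in the appendix of [1], and shows that the convergence of values stated there needs further hypotheses. It does not concern the discounted algorithm of that paper.

**Notation.** $\mathscr B_r$ is the centered open ball of radius $r$, and $\breve\tau_r$ is the entrance time into $\bar{\mathscr B}_r$. We write $\operatorname{sp}f=\sup f-\inf f$. Expectation for a stage started at $x$ with action $a$ is $\mathbb E^a_x$. The arguments $(X_t,U_t)$ of $c$ are often omitted, and $C$ may change from line to line.

We repeatedly use a classical fact [15].

**(F)** Under a feedback, the diffusion killed on leaving a ball has, at each time $t>0$, a bounded transition density that is jointly continuous and strictly positive inside the ball.

## 2. Planning I: Localization and Discretization of Time

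An *episode of radius $R$* from $y$ consists of a control and a bounded stopping time $S$ such that the solution from $y$ satisfies $|X_t|\le R$ for $t\le S$. We first turn a recoverable control from one point into profitable episodes from every point of the unit ball.

**Lemma 1.** *Let $\rho>\rho_0$. There is $R$ such that from every $y\in\bar{\mathscr B}_1$ some episode of radius $R$ satisfies*

$$\mathbb E_y\Big[\int_0^S(c-\rho)\,dt+H(X_S)\Big]<0 .\tag{5}$$

**Proof.** Choose $U$ recoverable from some $x$, with state $X$ and cost $\mathscr E=\mathscr E_x(c,U)<\rho$. Fix $\epsilon\in(0,\frac13)$ such that

$$(1+\epsilon)\mathscr E<(1-\epsilon)(1-2\epsilon)\rho,$$

and fix $r>|x|+2$ with $\mathbb P(\tau_r\le1)<\epsilon$. Compose $b,\sigma$ with the projection onto $\bar{\mathscr B}_{r+1}$ to obtain globally Lipschitz coefficients $\tilde b,\tilde\sigma$. Let $\tilde X$ be the corresponding solution from $x$ under $U$.

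*Step 1: starting points $z$ near $x$.* On $[0,1]$ let $Y=\tilde X+(1-t)\Xi$, where $\Xi_0=z-x$ and

$$d\Xi=\frac{\tilde b(Y,U)-\tilde b(\tilde X,U)}{1-t}\,dt+\frac{\tilde\sigma(Y,U)-\tilde\sigma(\tilde X,U)}{1-t}\,dW .$$

These coefficients are uniformly Lipschitz in $\Xi$ and vanish at $\Xi=0$. Thus $\mathbb E\sup_{t\le1}|\Xi_t|^2\le C|z-x|^2$. Moreover

$$Y_0=z,\qquad Y_1=\tilde X_1,\qquad dY=\tilde b(Y,U)\,dt+\tilde\sigma(Y,U)\,dW-\Xi\,dt .$$

Put $\varsigma=1\wedge\tau_r\wedge\inf\{t:|\Xi_t|\ge1\}$ and

$$\psi_t=\tilde\sigma(Y_t,U_t)^{-1}\Xi_t1_{\{t\le\varsigma\}},\qquad Z=\exp\Big(\int_0^1\psi\cdot dW-\tfrac12\int_0^1|\psi|^2dt\Big).$$

The process $\psi$ is bounded. By Girsanov's theorem, $W-\int\psi\,dt$ is a Wiener process under $Z\,d\mathbb P$, and $Y$ solves (1) with this noise up to $\varsigma$.

As $z\to x$, we have $Z\to1$ in probability. Hence

$$F=\{\varsigma=1,\ |Z-1|\le\epsilon\}$$

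has $\mathbb P$-probability at least $1-2\epsilon$ for all $z$ in a small ball $B$ around $x$. The event $F$ is determined at time $\varsigma$.

Let $T\ge1$ and $R\ge r+1$. Off $F$, stop at $S=\varsigma$. On $F$, continue with $Y=X$ and stop at $S=T\wedge\tau_R$. Under $Z\,d\mathbb P$ this is an episode of radius $R$ from $z$. For it, the left side of (5) is at most

$$C_r+(1+\epsilon)\,\mathbb E\Big[\int_0^Tc\,dt+H(X_{T\wedge\tau_R})\Big]-\rho T(1-\epsilon)\big(1-2\epsilon-\mathbb P(\tau_R\le T)\big),$$

where $C_r$ is the sum of the suprema of $c$ and $H$ over states in $\bar{\mathscr B}_{r+1}$. This bound does not depend on $z\in B$. By (2), non-explosion and the choice of $\epsilon$, it can be made smaller than any prescribed $-A$ by choosing $T$ and then $R$.

*Step 2: starting points $y\in\bar{\mathscr B}_1$.* Hold a fixed action until $1\wedge\tau_r$. By (F), the event $\{\tau_r>1,\ X_1\in B\}$ has probability at least some $p>0$, uniformly in $y$. On this event continue with the episode of Step 1, whose construction is measurable in $z$. Otherwise stop. The left side of (5) is then at most $C_r-pA$, which is negative for large $A$. ∎

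A *stage strategy* chooses an action in $\mathbb A$ at the start of each stage, measurably with respect to the underlying filtration.

**Lemma 2.** *Consider an episode from $y$ of radius $R\le N-1$. Let $h_n,\delta_n\to0$, let $\mathbb U_{h_n}$ be $\delta_n$-nets, and let $y_n\to y$ in $K$. There are stage strategies $U^n$ from $y_n$ that first start the fallback at times $S_n\le S+1$ and satisfy, for every $\alpha\ge0$,*

$$\Big(S_n,\ X^n_{S_n},\ \int_0^{S_n}e^{-\alpha t}c(X^n_t,U^n_t)\,dt\Big)\longrightarrow\Big(S,\ X_S,\ \int_0^Se^{-\alpha t}c(X_t,U_t)\,dt\Big)$$

*in probability.*

**Proof.** Let $S\le T$. Extend $U$ to $[0,T+1]$, and compose the coefficients and the cost with the projection onto $\bar D$. Let $\tilde X$ be the resulting solution, which equals $X$ up to $S$.

Suppose first that $U$ is $\mathbb U$-valued. On each sampling interval after the first, let $\tilde U^n$ be a point of $\mathbb U_{h_n}$ nearest to the average of $U$ over the preceding interval. On the first interval choose any point. Then $\tilde U^n$ is adapted and converges to $U$ in $L^2(dt\,d\mathbb P)$. By Gronwall's inequality, the solutions $\tilde X^n$ from $y_n$ satisfy

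$$\mathbb E\sup_{t\le T+1}|\tilde X^n_t-\tilde X_t|^2\to0 .$$

The accumulated costs also converge uniformly on $[0,T+1]$, in probability.

For relaxed $U$, the chattering lemma [16, Section 10.1] gives ordinary controls whose states and accumulated costs converge uniformly, in probability, to those of $U$. A diagonal choice then gives the same conclusions in probability.

Use the actions $\tilde U^n$ until the first multiple of $h_n$ after $S$, and then take $\mathsf r$, unless the fallback has already started. Up to $S_n$ the state equals $\tilde X^n$. Since $\tilde X$ is continuous and $|\tilde X|\le N-1$ on $[0,S]$, the probability of an earlier start tends to zero. The assertion follows. ∎

## 3. Planning II: Discretization of Space and the Finite Semi-Markov Model

### 3.1 Regularity of a Stage

Fix $N,h,\mathbb U_h$, and let $\nu$ be the uniform law on $\mathscr B_1$.

**Lemma 3.** *Assume (B1)–(B3).*

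*(i) The laws of $\theta+\Gamma$ are uniformly integrable over $(x,a)\in K\times\mathbb A$.*

*(ii) There is $\eta>0$ with $\mathbb P^a_x(X_\theta\in\cdot)\ge\eta\nu$ for all $(x,a)$. If $a\in\mathbb U_h$, every bin has positive probability.*

*(iii) The law of $(\theta,X_\theta)$ is continuous in $x\in K$ in total variation. The functions $\mathbb E^a_x\theta$ and $\mathbb E^a_x\Gamma^\alpha$ are continuous in $x$.*

**Proof.** Before the fallback starts, time and cost are bounded. The fallback starts in $\bar D$, and the stage ends within a further time $\Lambda$, because $h\le1$. So (B3) gives (i).

A stage ends at time $h$ on $\{\tau(D)>h,\ |X_h|\le1\}$. For $a\in\mathbb U_h$, it also does so on $\{\tau(D)>h,\ X_h\in K\}$. Thus (F) gives (ii).

For (iii), let $0<t<h$. On $\{\tau(D)>t\}$, the conditional law of the rest of the stage depends on the past only through $X_t$. By (F), the killed law of $X_t$ is continuous in $x$ in total variation. On this event the cost before time $t$ is at most $Ct$. Also $\sup_{x\in K}\mathbb P_x^a(\tau(D)\le t)\to0$ as $t\to0$. It follows that the law of $(\theta,X_\theta)$ is continuous in total variation, and that of $\Gamma^\alpha$ is weakly continuous. Part (i) gives continuity of the means. ∎

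### 3.2 Finite Model Construction

Under uniform exploration, the starting points of the stages form a Markov chain on $K$. By Lemma 3(ii) it satisfies Doeblin's condition, and its invariant law $\pi$ charges every bin. With $\pi_i=\pi(\cdot\mid B_i)$, define

$$\hat\Gamma(i,a)=\mathbb E^a_{\pi_i}\Gamma,\qquad\hat\theta(i,a)=\mathbb E^a_{\pi_i}\theta,\qquad\hat P(j\mid i,a)=\mathbb P^a_{\pi_i}(X_\theta\in B_j).$$

Write $V(i)=\min_aQ(i,a)$ and $w=V\circ\phi$. The ergodic and discounted optimality equations of the finite model are

$$Q=\hat\Gamma-\hat\rho\,\hat\theta+\hat PV,\tag{6}$$

$$Q(i,a)=\mathbb E^a_{\pi_i}\big[\Gamma^\alpha+e^{-\alpha\theta}w(X_\theta)\big].\tag{7}$$

Section 4 shows that the algorithm converges to solutions of these equations.

### 3.3 Discounted Cost

**Proposition 1.** *Let $c$ be bounded. For sufficiently fine parameters, every policy greedy for (7) satisfies $\mathcal J_\alpha(x,c,U^\gamma)\le\mathcal J^*_\alpha(x,c)+\epsilon$.*

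**Proof.** The right side of (7) is a sup-norm contraction in $Q$ and preserves the bounds $0\le Q\le\|c\|_\infty/\alpha$. Its fixed point therefore obeys these bounds. By Lemma 3(iii),

$$\big|Q(\phi(y),a)-\mathbb E^a_y[\Gamma^\alpha+e^{-\alpha\theta}w(X_\theta)]\big|\le\omega\qquad\text{on }K\times\mathbb A,$$

where $\omega\to0$ as $\Delta\to0$. Iterating along $U^\gamma$, and along any stage strategy $U'$, gives

$$\mathcal J_\alpha(x,c,U^\gamma)\le w(x)+\frac\omega{1-e^{-\alpha h}}\le\mathcal J_\alpha(x,c,U')+\frac{2\omega}{1-e^{-\alpha h}} .$$

Take an $\epsilon/4$-optimal admissible control. Choose $S=T\wedge\tau_R$, with $R>|x|$, so that $\|c\|_\infty\mathbb Ee^{-\alpha S}/\alpha\le\epsilon/4$. For $N\ge R+1$ and all small $h,\delta$, Lemma 2 provides $U'$ with cost at most $\mathcal J^*_\alpha(x,c)+3\epsilon/4$. Now take $\Delta$ small. ∎

### 3.4 Ergodic Cost

**Lemma 4.** *For fixed $N,h,\mathbb U_h$, there is $\omega=\omega(\Delta)$, tending to zero with $\Delta$, with the following property. For every solution of (6), every greedy $\gamma$ and all $(x,a)\in K\times\mathbb A$,*

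$$w(x)\le\mathbb E^a_x\big[\Gamma-(\hat\rho-\omega)\theta+w(X_\theta)\big],\tag{8}$$

$$w(x)\ge\mathbb E^{\gamma(\phi(x))}_x\big[\Gamma-(\hat\rho+\omega)\theta+w(X_\theta)\big].\tag{9}$$

*Moreover $|\mathscr E_x(c,U^\gamma)-\hat\rho|\le\omega$ for every $x\in\mathbb R^d$.*

**Proof.** Let $A=\sup_{x,a}\mathbb E^a_x(\theta+\Gamma)$. Evaluating (6) at a minimizer and at a maximizer of $V$ gives $0\le\hat\rho\le A/h$. Lemma 3(ii) gives

$$\operatorname{sp}V\le\operatorname{sp}Q\le A+\hat\rho A+(1-\eta)\operatorname{sp}V .$$

So $\hat\rho$ and $\operatorname{sp}V$ are bounded independently of the partition. By Lemma 3(iii), the oscillation of $x\mapsto\mathbb E^a_x[\Gamma-\hat\rho\theta+w(X_\theta)]$ on a bin is at most $h\omega$, with $\omega\to0$. Its $\pi_i$-average is $Q(i,a)$. Since $\theta\ge h$, this proves (8) and (9).

Under $U^\gamma$, let $T'$ be the first end of a stage at or after time $T$. At most $T/h+1$ stages are involved. Summing (8) and (9) gives

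$$\Big|\mathbb E\int_0^{T'}(c-\hat\rho)\,dt\Big|\le\omega\,\mathbb ET'+C,$$

where $C$ also accounts for a preliminary stage. For every $\lambda>0$,

$$\mathbb E\int_T^{T'}(1+c)\,dt\le C+\lambda+(T/h+1)\sup_{y,a}\mathbb E^a_y\big[\theta+\Gamma;\ \theta+\Gamma>\lambda\big].$$

By Lemma 3(i), the left side is $o(T)$. Dividing by $T$ proves the last assertion. ∎

**Proposition 2.** *For sufficiently fine parameters, every solution of (6) and every greedy $\gamma$ satisfy $\mathscr E_x(c,U^\gamma)\le\rho_0+\epsilon$ and $|\mathscr E_x(c,U^\gamma)-\hat\rho|\le\epsilon$ for all $x$.*

**Proof.** The second assertion follows from Lemma 4. For the first, we may assume $\rho_0<\infty$. Put $\rho=\rho_0+\epsilon/2$, take $R$ from Lemma 1, and fix $N\ge R+1$. We claim that $\hat\rho-\omega\le\rho$ for all small $h,\delta$ and every partition.

Otherwise there is a sequence of models with $h_n,\delta_n\to0$ and $\hat\rho_n-\omega_n>\rho$. Let $y_n$ maximize the finitely-valued function $w_n$ on $\bar{\mathscr B}_1$. Along a subsequence, $y_n\to y$. Apply Lemma 2 to the episode from $y$ given by Lemma 1.

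Sum (8) up to and including the stage in which the fallback first starts. The number of these stages is bounded for each $n$, and the last one ends in $\bar{\mathscr B}_1$. The conditional expected cost after $S_n$ is at most $H(X^n_{S_n})$. Since $\rho>0$,

$$w_n(y_n)\le\mathbb E\Big[\int_0^{S_n}\big(c(X^n_t,U^n_t)-\rho\big)\,dt+H(X^n_{S_n})\Big]+w_n(y_n).$$

Thus the expectation is nonnegative. The random variables inside it are uniformly bounded, because $X^n\in\bar D$ up to $S_n$. By Lemma 2 and the upper semicontinuity of $H$, the upper limit of these expectations is at most the negative number in (5). This contradiction proves the claim.

Lemma 4 now gives $\mathscr E_x(c,U^\gamma)\le\rho+2\omega$. Take $\Delta$ so small that $\omega\le\epsilon/4$. ∎

## 4. Learning: Convergence of Quantized Q-Learning with Excursions

The observed bins are not Markov, and the stage costs may have infinite variance. We therefore use a deterministic lemma that needs only averages.

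**Lemma 5.** *Let $g_1,\dots,g_k$ be Lipschitz maps of a finite-dimensional normed space into itself. For each $l$, let $(\beta_{n,l})_n$ be nonnegative with finite Cesàro limit $\bar\beta_l$. Put $F=\sum_l\bar\beta_lg_l$, and suppose that $I+F$ is a contraction. Then every sequence satisfying*

$$q_{n+1}=q_n+\frac1n\sum_l\beta_{n,l}\,g_l(q_n)$$

*converges to the unique zero of $F$.*

**Proof.** Translate the zero to the origin, and let $1-\kappa$ be the contraction constant. Fix $\epsilon\in(0,1)$ and put $n'=\lceil(1+\epsilon)n\rceil$. Since $n^{-1}\sum_{n\le i<n'}\beta_{i,l}\to\epsilon\bar\beta_l$, for large $n$ we have

$$\Big|\sum_{n\le i<n'}\frac{\beta_{i,l}}i-\epsilon\bar\beta_l\Big|\le C\epsilon^2,$$

with $C$ independent of $\epsilon$. The discrete Gronwall inequality gives $\|q_i-q_n\|\le C\epsilon(1+\|q_n\|)$ for $n\le i\le n'$. Consequently

$$\|q_{n'}\|\le\|q_n+\epsilon F(q_n)\|+C\epsilon^2(1+\|q_n\|)\le(1-\kappa\epsilon+C\epsilon^2)\|q_n\|+C\epsilon^2 .$$

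For small $\epsilon$, iteration over consecutive blocks gives $\limsup_n\|q_n\|\le C\epsilon$. Let $\epsilon\to0$. ∎

### 4.1 Discounted Cost Criterion

The records of the successive stages (initial state, action, duration, cost, final state) form a Markov chain satisfying Doeblin's condition in two steps. The strong law of large numbers therefore holds for integrable functions of the record, from any initial state [17, Theorem 17.1.7]. In particular,

$$\Sigma_n(i,a)/n\to\pi(B_i)\,\hat\theta(i,a)/|\mathbb A|>0\qquad\text{almost surely.}$$

Both updates have the form in Lemma 5. Each coefficient is

$$\frac{nh}{\Sigma_n(i,a)}\,1_{\{(i_n,a_n)=(i,a)\}}$$

times a nonnegative integrable function of the record. Its Cesàro limit is that of the last two factors, multiplied by the limit of the first.

Put $\lambda=h/\hat\theta\in(0,1]$. In the discounted case the mean field is

$$F(Q)(i,a)=\lambda(i,a)\Big(\mathbb E^a_{\pi_i}\big[\Gamma^\alpha+e^{-\alpha\theta}w(X_\theta)\big]-Q(i,a)\Big).$$

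The map $I+F$ contracts the sup norm by the factor $1-(1-e^{-\alpha h})\min\lambda$. Hence $Q_n$ converges almost surely to the solution of (7).

### 4.2 Ergodic Cost Criterion

For (3), the same computation gives

$$(I+F)(Q)=G(Q)-Q(1,\mathsf r)\mathbf 1,\qquad G(Q)=(1-\lambda)Q+\lambda(\hat\Gamma+\hat PV).$$

Choose a bin $j$ with $\nu(B_j)>0$. By Lemma 3(ii),

$$\kappa=\min_{i,a}\lambda(i,a)\hat P(j\mid i,a)>0 .$$

Let $E=Q-Q'$. Every entry of $G(Q)-G(Q')$ is a convex combination of numbers in $[\min E,\max E]$. In each combination, the number $V(j)-V'(j)$ has weight at least $\kappa$. Thus $E'=(I+F)(Q)-(I+F)(Q')$ satisfies

$$\operatorname{sp}E'\le(1-\kappa)\operatorname{sp}E,\qquad|E'(1,\mathsf r)|\le\operatorname{sp}E .$$

So $I+F$ contracts the norm $\operatorname{sp}E+\frac\kappa2|E(1,\mathsf r)|$ by the factor $1-\kappa/2$. By Lemma 5, $Q_n$ converges almost surely to the zero $Q^*$ of $F$. The equation $F(Q^*)=0$ is (6) with $\hat\rho=Q^*(1,\mathsf r)/h$.

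**Proof of Theorem 1.** Convergence has just been proved. The tables are finite, so actions that are not greedy for $Q^*$ are eventually not greedy for $Q_n$. Parts (ii) and (iii) follow from Propositions 2 and 1, respectively. ∎

## 5. Choice of the Fallback

### 5.1 A Known Stabilizing Feedback

Here the fallback is the feedback $v_0$ of Theorem 3. Call a control *confined* if, for some $k$, it equals $v_0(X_t)$ almost everywhere ($dt\,d\mathbb P$) on $\{|X_t|>k\}$.

**Lemma 6.** *Condition (B3) holds, and every confined admissible control is recoverable.*

**Proof.** Let $\xi'=\int_0^{\breve\tau_{1/2}}(1+c)\,dt$. Let $F\subset\mathscr B_r$ be compact, with $r>1$.

By Khasminskii's representation [18, Section 2.6], there is a law $\mu$ on $\partial\mathscr B_{1/2}$ with the following property. The measure $\eta_0$ is proportional to the expected occupation measure under $\mathbb P^0_\mu$, up to the first return to $\bar{\mathscr B}_{1/2}$ after $\tau_r$. Let $\mu'$ be the law of $X_{\tau_r}$ under $\mathbb P^0_\mu$. Since $c\in\mathcal C$, we get $\mathbb E^0_{\mu'}\xi'<\infty$.

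By Harnack's inequality, the law of $X_{\tau_r}$ from any $x\in F$ is at most $C\mu'$. Also $\sup_{x\in F}\mathbb E^0_x\tau_r^2<\infty$, and $c$ is bounded before $\tau_r$. Hence $\xi'$ is uniformly integrable over $F$.

From $\bar{\mathscr B}_{1/2}$, the process stays in $\mathscr B_1$ for one unit of time with probability at least some $p>0$. If it fails, wait for its return from $\partial\mathscr B_1$ to $\bar{\mathscr B}_{1/2}$ and try again. The total of $1+c$ over any fixed number $n$ of trials is uniformly integrable. The later trials contribute at most $C(1-p)^n$ in expectation. This proves (B3).

For $k\ge1$ let $H_k(x)=\mathbb E^0_x\int_0^{\breve\tau_k}(1+c)\,dt$. This function is locally bounded, and it is continuous on $\{|x|>k\}$ by interior elliptic regularity. The strong Markov property therefore gives

$$H\le H_k+\sup_{\bar{\mathscr B}_k}H .\tag{10}$$

Now let $U$ be confined, with $k\ge|x|+1$. Consider the excursions that begin when $|X|$ reaches $k+1$ and end on the next return to $\bar{\mathscr B}_k$. During them the state follows $v_0$. Each passage from radius $k$ to radius $k+1$ takes at least a fixed positive time with conditional probability at least $\frac12$. So the expected number of excursions begun by time $T$ is at most $C(1+T)$.

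Let $S=T\wedge\tau_R$. If $|X_S|>k+1$, then $H_k(X_S)$ is the conditional expectation of the integral of $1+c$ over the rest of the current excursion. By (10), for every $\lambda>0$,

$$\mathbb EH(X_S)\le C+\lambda+C(1+T)\sup_{|y|=k+1}\mathbb E^0_y[\xi;\ \xi>\lambda].$$

Divide by $T$, let $T\to\infty$, and then let $\lambda\to\infty$. This gives (2). ∎

**Proof of Theorem 3.** (i) Every table policy is confined, and its ergodic cost is at most $\sup_{y,a}\mathbb E^a_y\Gamma/h$. Apply Lemma 6 and Theorem 1.

(ii) Run the learner on $c$, and let $A$ be the event that $\hat U$ is not confined. By Lemma 6 it suffices to show $\mathbb P(A)\le\beta$. Put $e(y,\zeta)=|\zeta-v_0(y)|$ and

$$I_{n,k}=\mathbb E_x^{\hat U}\int_0^ke(X_t,\hat U_t)\,1_{\{n\le|X_t|\le k\}}\,dt .$$

On $A$, for each $n$, the quantity $I_{n,k}$ increases to a positive limit as $k\to\infty$. Fix $\epsilon>0$ and choose deterministic $k_n>n$ with

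$$\mathbb P\big(A,\ I_{n,k_n}<1/k_n\big)\le\epsilon2^{-n}.$$

Choose $n_0$ so that the learner inspects only states in $\mathscr B_{n_0-1}$ with probability at least $1-\epsilon$.

The annuli $\{n\le|y|\le k_n\}$ form a locally finite family. So there is a locally Lipschitz $g\ge0$ that vanishes on $\mathscr B_{n_0-1}$ and is at least $nk_n^2$ on the $n$th annulus, for every $n\ge n_0$. The cost $c'=c+ge$ belongs to $\mathcal C$.

Run the learner on $c'$ with the same randomness. With probability at least $\mathbb P(A)-2\epsilon$, it returns the same control and $I_{n,k_n}\ge1/k_n$ for all $n$. On that event the average expected $c'$-cost over $[0,k_n]$ is at least $n$ for all $n\ge n_0$, so $\mathscr E_x(c',\hat U)=\infty$. Safety gives $\mathbb P(A)\le\beta+2\epsilon$, and $\epsilon$ is arbitrary.

(iii) The first inequality in (4), Dynkin's formula and (10) give $H\le\mathcal W+C$. The function $f_n=(n^2+\mathcal W^2)^{1/2}$ is an increasing concave function of $\mathcal W^2$. Hence

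$$\mathscr L_\zeta f_n\le\frac{\mathscr L_\zeta(\mathcal W^2)}{2f_n}\le C(1+c)\min\{1,\mathcal W/n\}.$$

Since $H\le f_n+C$, for every $k$ we obtain

$$\limsup_{T\to\infty}\sup_R\frac{\mathbb EH(X_{T\wedge\tau_R})}T\le\frac{C_k}n+C\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(1+c)1_{\{|X_t|>k\}}\,dt .$$

For a stable control, let $n\to\infty$ and then $k\to\infty$. ∎

### 5.2 An Unknown Stabilizing Feedback

**Proof of Theorem 2.** The second inequality in (B4) prevents explosion. It gives $\mathbb E_x\mathcal V(X_t)\le e^{C_2t}\mathcal V(x)$ under every control.

*Step 1: the feedback $v_j$.* Under $v_j$ we have $\mathbb E_z\mathcal V(X_2)\le\lambda\mathcal V(z)+A$, with $\lambda=e^{-2C_1}$ and $A=C_0/C_1$. Put $\ell=2A/(1-\lambda)$. By (F), $\mathbb P_z(\Lambda\le2)\ge p>0$ on the compact set $\{\mathcal V\le\ell\}$. For $f=\mathcal V+2A/p$,

$$\mathbb E_z[f(X_2);\ \Lambda>2]\le\begin{cases}\lambda\mathcal V(z)+(1-p/2)\,2A/p,&\mathcal V(z)\le\ell,\\[2pt]\frac{1+\lambda}2\mathcal V(z)+2A/p,&\mathcal V(z)>\ell .\end{cases}$$

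Both expressions are at most $\lambda'f(z)$ for some $\lambda'<1$. Iterating gives $\kappa>0$ with

$$\mathbb P^{v_j}_z(\Lambda>t)\le C\mathcal V(z)e^{-\kappa t}.\tag{11}$$

*Step 2: the switching fallback.* If $j(n)=j$ and $n$ is large, the Markov property at $t_{n-1}$ and (11) give

$$\mathbb P^0_x(\Lambda>t_n)\le C\mathcal V(x)\,e^{C_2t_{n-1}-\kappa(t_n-t_{n-1})}\le C\mathcal V(x)\,e^{-\kappa t_n/2}.$$

Such indices $n$ recur every $2^j$ steps. So for every large $t$, one of them satisfies $\sqrt t\le t_n\le t$. Therefore

$$\mathbb P^0_x(\Lambda>t)\le C\mathcal V(x)\,e^{-\kappa\sqrt t/2}\qquad(t\ge0).$$

Since $c$ is bounded, (B3) holds and

$$H\le C(1+\log\mathcal V)^2 .\tag{12}$$

*Step 3: comparison with stable controls.* The feedback $v_j$ is positive recurrent. The functions $\log y$ and $(1+\log y)^2$ are increasing and concave on $[1,\infty)$. Thus a large multiple of $1+\log\mathcal V$ satisfies (4) with $v_0=v_j$.

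Let $U$ be stable from $x$, and let $\epsilon>0$. Apply Theorems 3(iii) and 1(ii) with $v_j$ as the fallback. They provide a control $U'$ that equals $v_j$ outside a bounded set and satisfies $\mathscr E_x(c,U')\le\mathscr E_x(c,U)+\epsilon$.

Along $U'$, the generator applied to $\mathcal V$ is bounded above. Hence $\mathbb E^{U'}_x\mathcal V(X_{T\wedge\tau_R})\le\mathcal V(x)+CT$. By (12) and Jensen's inequality, $U'$ is recoverable for the switching fallback. So $\rho_0\le\mathscr E_x(c,U)+\epsilon$, and $\epsilon$ is arbitrary.

*Step 4: the two cases.* Under (A4), adding a constant to $\mathcal V$ gives (B4) for every $j$. Moreover $\sup_t\mathbb E^U_x\mathcal V(X_t)<\infty$ for every admissible $U$, so every admissible control is stable. This proves (a).

Under (A1)–(A3) and near-monotonicity, $\mathscr E^*(c)$ is attained by a positive recurrent stationary Markov control [18, Sections 3.4 and 3.6]. Such a control is stable because $c$ is bounded. This proves (b). ∎

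**Remark.** Under (A1)–(A4), one may take a constant action as the fallback and put $D=\mathbb R^d$. The learned control then changes only at sampling times, as in [1]. Boundedness of $D$ was needed only for integrability in Lemma 3(i) and Proposition 2, and (F) can be applied on any ball containing $K$. The integrability now follows from (11), (12) and the bound $\mathbb E\mathcal V(X_S)\le\mathcal V(x)+C_0\mathbb ES$.

## 6. Examples

Write $\operatorname{sat}x=\max\{-1,\min\{x,1\}\}$.

**Example 1 (Small discount rates do not suffice without (A4)).** Let

$$dX=U\,dt+\sqrt2\,dW,\qquad\mathbb U=[-1,1],\qquad c(x,\zeta)=A|\operatorname{sat}x|+|\zeta| .$$

The feedback $-\operatorname{sat}x$ has cost $(A+1)m$, with $m<1$ independent of $A$. For large $A$ this is less than $A$. Then $c$ is near-monotone and $\mathscr E^*(c)<A$. Theorem 2(b) applies to any sequence $(v_j)$ containing this feedback.

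For each $\alpha>0$, the discounted value $V_\alpha$ is bounded and solves

$$V_\alpha''+\min_\zeta\big(\zeta V_\alpha'+|\zeta|\big)+A|\operatorname{sat}x|=\alpha V_\alpha .$$

It tends to $A/\alpha$ as $|x|\to\infty$, because the drift is bounded. The equation gives $|V_\alpha''|\le C+|V_\alpha'|$. Hence both derivatives are bounded and $V_\alpha'\to0$ at infinity.

Every discounted optimal stationary Markov control therefore vanishes almost everywhere outside a compact set. It is null recurrent and has ergodic cost $A$, however small $\alpha$ is. Likewise, a policy with one overflow action spends a vanishing fraction of time in $[-1,1]$, and has cost at least $A$.

**Example 2 (Stable controls need not be recoverable).** Let

$$\mathbb U=[0,1],\qquad b(x,\zeta)=-\operatorname{sat}x,\qquad\sigma(x,\zeta)=\sqrt2\,\big(1+\zeta(|x|-1)^+\big),\qquad v_0\equiv0 .$$

Take a smooth even $f$ with $f(x)=|x|$ for $|x|\ge1$. Then $g=\mathscr L_\zeta f$ does not depend on $\zeta$, and $g=-1$ for $|x|\ge1$. Put $c=A-g$ with $A=\max g$. Since $H\ge|x|-1$, Dynkin's formula for $f$ shows that every recoverable control has cost at least $A$.

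Under $\zeta\equiv1$, put $a=\sigma^2/2$ and $\Phi(x)=\int_0^xb/a$. The function $\Phi$ is bounded, and the diffusion has an invariant probability density proportional to $e^\Phi/a$. Moreover

$$\int_{\mathbb R}g\,\frac{e^\Phi}a\,dx=\big[e^\Phi f'\big]_{-\infty}^{\infty}>0 .$$

This stable control thus has cost less than $A\le\rho_0$. The second inequality in (4) cannot be omitted. By Theorem 3(ii), the resulting gap affects every safe learner.

## 7. Conclusion

Quantized Q-learning for ergodic control on $\mathbb R^d$ does not need uniform stability, provided that excursions from the table are charged their actual time and cost. Under (B4), a fallback chosen without knowledge of the model suffices. For a known stabilizing feedback, recoverability describes exactly what can be learned safely. Finite-sample bounds would require quantitative assumptions on the recovery cost, and remain to be studied.

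## Appendix: Failure of the Direct Algorithm with an Overflow Bin

We prove Theorem 4. The idea is that the overflow bin forgets where the state left the cube. The finite model can then repeat a cheap path that the diffusion can follow only once.

**The model.** The state is $(x,z)$, the action is $\zeta=(u,v)\in[0,1]\times[-1,1]$, and $\sigma=\sqrt2I$. Put $p(x)=\min\{x^+,1\}$, $\langle z\rangle=\sqrt{1+z^2}$ and $\epsilon=10^{-4}$. Let

$$b_1=-p(x)+\big(\epsilon+\lambda(1-u)\big)p(-x),\qquad b_2=-\frac{6z}{\langle z\rangle}+17\,v\,p(x-22),\qquad c=1-p(x-L)+u .$$

The constants $\lambda\ge6$ and $L\ge22$ are chosen at the end. Conditions (A1)–(A3) hold, and $0\le c\le2$.

Take $g\in C^2$ with $g=0$ on $(-\infty,1]$, $0\le g''\le1$, and $g'=20$ on $[22,\infty)$. The function $\Psi=g(x)+\langle z\rangle$ satisfies $|\nabla\Psi|^2\le401$. Outside $\{x\le22,\ |z|\le1\}$ we have $\mathscr L_\zeta\Psi\le-1$. On that set, $\Psi$ is bounded and $\mathscr L_\zeta\Psi\le2$.

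Put $\mathcal V_1=e^{10\epsilon\Psi}$. Let $\mathcal V_2(x)$ be positive, $C^2$ and nonincreasing, equal to $e^{-\epsilon x/2}$ for $x\le-1$ and constant for $x\ge0$. Then

$$\mathscr L_\zeta\mathcal V_1\le C-5\epsilon\,\mathcal V_1,\qquad\mathscr L_\zeta\mathcal V_2\le C-\tfrac14\epsilon^2\,\mathcal V_2,\tag{13}$$

with $C$ independent of $\lambda$ and $L$. So (A4) holds with $\mathcal V_1+\mathcal V_2$.

**The finite model of [1].** Let $Y_k=(X_{kh},Z_{kh})$ be the sampled state, with kernel $\mathcal T_h$. Let $\pi$ be its invariant law under exploration. The bins are those of $K=[-N,N]^2$, together with $B_\star=K^c$. With $\pi_i=\pi(\cdot\mid B_i)$ and $w=V\circ\phi$, the average cost optimality equation is

$$h\hat\rho+V(i)=\min_{\zeta\in\mathbb U_h}\int\big[hc(y,\zeta)+\mathcal T_hw(y,\zeta)\big]\,\pi_i(dy).\tag{14}$$

Take any solution, normalized by $V(\star)=0$, and any minimizing selector $\gamma$. Evaluating (14) at extreme points of $V$ gives $0\le\hat\rho\le2$.

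For fixed $h$ and $N$, the probability of leaving $K$ in one step is bounded below on $K\times\mathbb U_h$. Hence $V$ is bounded independently of the partition. The kernel is continuous in total variation. So for all small $\Delta$ and all $y\in K$,

$$w(y)\le h\big(c(y,\zeta)-\hat\rho+e^{-N}\big)+\mathcal T_hw(y,\zeta)\qquad\text{for all }\zeta\in\mathbb U_h,\tag{15}$$

$$w(y)\ge h\big(c(y,\zeta)-\hat\rho-e^{-N}\big)+\mathcal T_hw(y,\zeta)\qquad\text{for }\zeta=\gamma(\phi(y)).\tag{16}$$

From now on $\Delta$ is this small. The symbol $o(1)$ refers to $N\to\infty$ with $h$ fixed.

**Step 1: exploration overflows to the right.** Let $f=e^{2\langle z\rangle}+e^{-2x}$. The average of the generators over the action grid is $\mathscr L_{(1/2,0)}$, and direct calculation gives $\mathscr L_{(1/2,0)}f\le C-f$. Also

$$|\mathscr L_\zeta f(y')-\mathscr L_\zeta f(y)|\le Cf(y)\,|y'-y|\,e^{2|y'-y|}.$$

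Thus, for $h\le h_0$ with $h_0$ small, one exploration step satisfies

$$\mathbb E_yf(Y_1)\le f+h(C-f)+Ch^{3/2}f\le(1-h/2)f+Ch .$$

It follows that $\pi(f)\le2C$, and so $\pi(x<-N\text{ or }|z|>N)\le Ce^{-2N}$.

The drift $b_1$ is smallest at $u=1$. Under $u\equiv1$, the first coordinate has an invariant density $m$, which is proportional to $e^{-x}$ for $x\ge1$ and to $e^{\epsilon x}$ for $x\le-1$. Pathwise comparison gives $\pi(x>N)\ge e^{-N}/C$. Therefore

$$\pi_\star(x\le N)\le Ce^{-N}.\tag{17}$$

**Step 2: an upper bound on $w$.** Under $u\equiv1$, the mean time to reach $-N-1$ from $x\in[-N,N]$ is

$$\int_{-N-1}^x\frac1{m(r)}\int_r^\infty m(r')\,dr'\,dr\le Ce^{\epsilon N}.$$

If $h_0$ is small, the first coordinate then stays below $-N$ until the next sampling time with probability at least $\frac12$. If it fails, restart from $-N$. Summing (15) until the sampled state leaves $K$ gives

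$$w\le C_*e^{\epsilon N},\tag{18}$$

where $C_*$ does not depend on $\lambda,L,h,N$.

**Step 3: $\hat\rho=o(1)$.** Start from $\pi_\star$ and apply the action $(0,1)$ for $n=\lfloor N/(2h)\rfloor$ steps. Let $G$ be the event that $X_0>N$ and that both coordinates of $\sqrt2W$ stay in $[-N/4,N/4]$ up to time $N/2$. By (17) and the Gaussian maximal inequality, $\mathbb P(G^c)\le Ce^{-N/32}$.

For large $N$, on $G$ we have $X_t\ge N/4\ge L+1$ throughout. Hence $c=0$ and $b_2\ge11$, so

$$Z_{nh}-Z_h\ge11N/4-N/2>2N .$$

Thus at least one of $Y_1,\dots,Y_n$ lies outside $K$, where $w=0$.

Use (14) at $\star$ for the first step. Then use (15) until the first index $k\ge1$ with $Y_k\notin K$, or until step $n$. With (18), we obtain

$$h\hat\rho\le\big(N+C_*e^{\epsilon N}\big)\,\mathbb P(G^c)+Ne^{-N}=o(1).$$

**Step 4: the greedy policy leaves the cube often.** By (13) and positivity of the transition density, the true sampled chain under $\gamma$ is ergodic. Let $\mu$ be its invariant law, and let $\bar c$ and $\bar u$ be the stationary means of $c$ and $u$. Redefine $n=\lceil e^{3\epsilon N/4}/h\rceil$, and put

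$$T=nh,\qquad\tau=\min\{k\ge0:Y_k\notin K\},\qquad q=\mathbb P_\mu(\tau\le n).$$

Summing (16) up to $\tau\wedge n$ gives

$$\mathbb E_\mu w(Y_0)\ge T\big(\bar c-2q-\hat\rho-e^{-N}\big)+\mathbb E_\mu[w(Y_n);\ \tau>n].$$

By stationarity, $\mathbb E_\mu w(Y_0)=\mathbb E_\mu w(Y_n)$. So (18) and Step 3 yield

$$\bar c-2q\le C_*\,e^{\epsilon N}q/T+o(1).\tag{19}$$

**Step 5: leaving often requires costly control.** By (13), $\mu(\mathcal V_1+\mathcal V_2)\le C$. For large $N$, we have $\Psi\ge N$ whenever $x>N$ or $|z|>N$. By Dynkin's formula, the probability of visiting this region by time $T$ is at most $C(1+T)e^{-10\epsilon N}$.

For the remaining side of the cube, fix a continuous $\psi$ with $0<\psi\le1$ on $(1,2)$ and $\psi=0$ elsewhere. Let $s=0$ on $(-\infty,1]$ and $s''-\epsilon s'=\psi$. Then $s'>0$ on $(1,\infty)$, and $s(r)\sim s_*e^{\epsilon r}$ for some $s_*>0$. By Dini's theorem,

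$$\kappa_\lambda=\max(\psi-\lambda s')^+\to0\qquad\text{as }\lambda\to\infty .$$

Moreover

$$\mathscr L_\zeta[s(-x)]=\psi(-x)-\lambda(1-u)s'(-x)\le u+\kappa_\lambda .$$

Dynkin's formula and the bound $\min\{s(-x),s(N)\}\le Ce^{\epsilon N/2}\mathcal V_2(x)$ give

$$s(N)\,\mathbb P_\mu\Big(\inf_{t\le T}X_t\le-N\Big)\le Ce^{\epsilon N/2}+T(\bar u+\kappa_\lambda).$$

Combining the two exit estimates,

$$e^{\epsilon N}q/T\le(\bar u+\kappa_\lambda)/s_*+o(1).$$

In particular $q=o(1)$, and (19) becomes

$$\bar c\le C_*(\bar u+\kappa_\lambda)/s_*+o(1).\tag{20}$$

**Step 6: choice of the constants.** Put $\kappa=\min\{1/4,\ s_*/(8C_*)\}$, and choose $\lambda$ with $\kappa_\lambda\le\kappa$. By (13), we can choose $L$ so that $\limsup_{t\to\infty}\mathbb P(X_t>L)\le\kappa$ under every admissible control. Since $c\le1$ when $u=0$,

$$\tfrac34\le1-\kappa\le\mathscr E^*(c)\le1 .$$

Step 3 now gives $\hat\rho\le\mathscr E^*(c)-\frac12$ for large $N$.

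Also $\bar c\ge\frac12$, so (20) gives $\bar u\ge3\kappa-o(1)$. From every initial state, the true ergodic cost of the sample-and-hold policy $\gamma$ is therefore at least

$$1-\kappa+\bar u\ge1+2\kappa-o(1)\ge\mathscr E^*(c)+\kappa$$

for large $N$. This proves Theorem 4. ∎
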